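# A sharp threshold for splitting semidefinite constraints into convex constraints with smaller barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting surface algorithms often trade a large semidefinite constraint for a slightly weaker system of smaller constraints. We determine how small these constraints can be, when the replacement does not depend on the problem data and the number of constraints is subexponential. Selective Gram-Schmidt orthonormalization weakens a cut $S\succeq0$ of order $n$ to $(1-\nu)S+\nu(\operatorname{tr}S/n)I\succeq0$. Fix $0\le\nu<1$ and $\varepsilon>0$. We show that a system lying between these two cuts has $\exp(\Omega(n))$ constraints if each constraint has a self-concordant barrier with parameter at most $(1-\varepsilon)(1-\nu)n$. The constraints may otherwise be arbitrary convex sets of any dimension, and auxiliary variables are allowed. The threshold is sharp, since $n^4$ semidefinite constraints of order $\lceil(1-\nu)n\rceil$ suffice. A corresponding result holds at each fixed level $k$ of the moment and sum-of-squares hierarchies on the hypercube, where the threshold is $(1-\nu)\binom nk$.

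**Keywords:** Semidefinite programming, conic cuts, self-concordant barriers, extended formulations, sums of squares.

## 1 Introduction

Given a convex set $Q$, an *$(N,\vartheta)$-description* of $Q$ is a representation

$$Q=\{\pi(\zeta):\ A_i(\zeta)\in\Omega_i,\ i=1,\ldots,N\}.\tag{1}$$

Here $\zeta$ ranges over a finite dimensional space, $\pi$ and the $A_i$ are affine maps, and each $\Omega_i$ is a closed convex set with a self-concordant barrier of parameter at most $\vartheta$. We take $N\ge1$ and $\vartheta\ge1$. Linear equations are free, since they can be eliminated. A linear inequality has parameter 1, a second order cone of any dimension has parameter 2, and a semidefinite constraint of order $q$ has parameter $q$. The relaxations built by conic cutting surface algorithms have the form (1).

One purpose of such algorithms is to put smaller constraints in the place of a large one [3, 14, 18]. Some accuracy is usually given up along the way. In particular, the selective Gram-Schmidt orthonormalization (SGSO) procedure of Mitchell and Basescu [18] replaces a semidefinite cut $S\succeq0$ of order $n$ by

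$$S+\lambda\,\operatorname{tr}(S)\,I\succeq0\tag{2}$$

for some $\lambda\ge0$. This makes the algorithm easy to restart and removes a condition number from its analysis. We ask how much of the semidefinite constraint survives. If the loss in (2) is acceptable, how small can $\vartheta$ be in a description with a reasonable number of constraints?

The answer is $r=n/(1+n\lambda)$. Polynomially many semidefinite constraints of order $\lceil r\rceil$ are enough. Conversely, for each $\varepsilon>0$, every $(N,\vartheta)$-description of a set between the semidefinite cone and the cone (2) satisfies

$$(1-\varepsilon)\,r\le\vartheta+C_\varepsilon\ln(2N).\tag{3}$$

Thus, no family of convex sets, including those for which barriers have yet to be found, lowers the parameter by a constant factor without exponentially many constraints. We also prove a version of (3) for each fixed level $k$ of the moment and sum-of-squares hierarchies. There the constraints can have parameter of order $n^k$, and the lower bound on their number is still $\exp(\Omega(n))$.

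The closest earlier results are due to Fawzi [8] and to Song and Parrilo [21]. Fawzi proved that $N\ge\exp(c\sqrt n)$ for linear constraints when $n\lambda$ is constant. Song and Parrilo proved that $N\ge\exp(c\min\{\sqrt r,r/q\})$ for semidefinite constraints of order $q$. Both papers leave the tightness of their bounds open. The second bound is superpolynomial in $n$ only for $q=o(r/\ln n)$, and neither applies to general convex constraints. In contrast, the second order cone has small polyhedral approximations [4].

Averkov [2] and Saunderson [20] rule out *exact* representations of semidefinite and sum-of-squares cones by any finite number of smaller cones. Those results do not cover approximations. Lower bounds on semidefinite formulations of combinatorial problems [13, 15] allow a block of any order, but only semidefinite blocks. Factorizations over general cones are studied by Brown, Pashkovich and Tunçel [6].

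Our proof begins with a factorization of a slack matrix, as in [11]. The main new tool bounds the ratio of the nuclear norm of each factor to its spectral norm by $\vartheta+O(\sqrt\vartheta)$. Bounds in a similar spirit are known for positive semidefinite rank [16]. We then study the distribution of an inner product under the slack matrix. This step is modeled on the theorem of Chakrabarti and Regev [7] that the inner product of independent vectors from large sets cannot be much more concentrated than a Gaussian.

The main theorem and the matching construction are given in §2. The nuclear norm inequality is proved in §3 and restated for random variables in §4. A procedure that restores the marginal distributions of these variables is described in §5, and the lower bound is completed in §6. In §7 we specialize the result to SGSO cuts, the cut polytope, and sums of squares.

**Notation**

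The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. The Hadamard product is $x\circ y$. For $J\subseteq\{1,\ldots,n\}$, let $x_J=\prod_{j\in J}x_j$, and let $e_j(x)=\sum_{|J|=j}x_J$. The uniform distribution on $\{\pm1\}^n$ is $\mu$, and the standard Gaussian distribution on $\mathbb R^n$ is $\gamma$. Entropy, mutual information and relative entropy are denoted $H$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$. A positive integer $k$ is fixed throughout. An unsubscripted $C$ is a constant that depends only on $k$ and may change from line to line. The standard results that we use are stated in Appendix A.

## 2 The threshold

Let $n\ge k$ and $\lambda\ge0$. Define

$$D:=\binom nk,\qquad m(x):=(x_J)_{|J|=k}\in\mathbb R^D,\qquad r:=\frac{D}{1+D\lambda}.$$

For $x\in\{\pm1\}^n$ and a unit vector $v\in\mathbb R^D$, define the slack

$$\sigma_\lambda(x,v):=\frac{\langle m(x),v\rangle^2}{D}+\lambda.$$

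The case $k=1$, where $m(x)=x$ and $D=n$, is the one needed for (3).

**Theorem 1** *For each $k\ge1$ and $\varepsilon>0$ there is a constant $C_{k,\varepsilon}$ with the following property. Let $Q$ have an $(N,\vartheta)$-description, and assume one of the following.*

*(a) $Q$ is a set of symmetric $D\times D$ matrices. It contains $m(x)m(x)^T/D$ for all $x\in\{\pm1\}^n$, and $S+\lambda I\succeq0$ for all $S\in Q$.*

*(b) $Q$ is a set of nonnegative functions on $\{\pm1\}^n$. It contains $\sigma_\lambda(\cdot,v)$ for all unit vectors $v$.*

*Then*

$$(1-\varepsilon)\,r\le\vartheta+C_{k,\varepsilon}\,(\ln 2N)^k.\tag{4}$$

The proof occupies §§3–6. We first show that the coefficient of $r$ cannot be improved, using the familiar device of averaging compressions.

**Theorem 2** *Let $D\ge2$ and $q=\lceil r\rceil$. There are $N\le D^4$ matrices $U_i$ of size $D\times q$ such that*

$$U_i^TSU_i\succeq0\ \text{ for all }i\quad\Longrightarrow\quad S+\lambda\operatorname{tr}(S)I\succeq0.$$

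*Further, each of (a) and (b) is satisfied by a set with an $(N,q)$-description.*

**Proof:** Let $\Pi$ be a uniformly random orthogonal projector of rank $q$. By orthogonal invariance, $\mathbb E\,\Pi vv^T\Pi=\beta vv^T+\alpha I$ for all unit vectors $v$. The first two moments of $v^T\Pi v$ give

$$\beta+D\alpha=\frac qD,\qquad \alpha+\beta=\frac{q(q+2)}{D(D+2)}.$$

Hence $\beta>0$ and

$$0\le\frac\alpha\beta=\frac{D-q}{qD+D-2}\le\frac1q-\frac1D\le\lambda.$$

The maps $S\mapsto\Pi S\Pi$ are self-adjoint operators on the symmetric matrices, and such operators form a space of dimension less than $D^4$. Carathéodory's theorem gives $N\le D^4$ projectors $\Pi_i=U_iU_i^T$ and weights $w_i\ge0$ with

$$\sum_iw_i\Pi_iS\Pi_i=\beta S+\alpha\operatorname{tr}(S)I\quad\text{for all }S.\tag{5}$$

If every $U_i^TSU_i\succeq0$, then the matrix in (5) is positive semidefinite. Taking its trace shows $\operatorname{tr}S\ge0$, and the implication follows. Adding the equation $\operatorname{tr}S=1$ gives a set satisfying (a).

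For (b), take the functions $m(x)^T(\sum_iU_iS_iU_i^T)m(x)$ with all $S_i\succeq0$. Applying (5) to $vv^T$ and to $I$ shows that $vv^T+\lambda I$ is of the form $\sum_iU_iS_iU_i^T$. Since $|m(x)|^2=D$, the set contains $\sigma_\lambda(\cdot,v)$. □

## 3 Barrier functionals and the nuclear norm

The only property of the constraints that we need after this section is the following.

**Definition 1** *A nonnegative matrix $M$ is* $\Theta$-flat *if $\|\Delta M\Delta'\|_*\le\Theta\|\Delta M\Delta'\|$ for all nonnegative diagonal matrices $\Delta$ and $\Delta'$.*

Flatness is preserved by transposition, by nonnegative scaling of rows and columns, and by passing to submatrices.

In the next two lemmas, $\Omega$ is a compact convex set with a barrier $f$ of parameter $\vartheta$, and $\vartheta_1:=(1+\sqrt\vartheta)^2$.

**Lemma 1** *If $z\in\operatorname{int}\Omega$ and $z'\in\Omega$, then $\|z'-z\|_z\le\vartheta_1-\langle f'(z),z'-z\rangle$.*

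**Proof:** Let $h=z'-z$ and $0<t<1$. From (16) and the inequality $u^2/(1+u)\ge u-1$, we have

$$\langle f'(z+th),h\rangle\ge\langle f'(z),h\rangle+\|h\|_z-1/t.$$

From (17) at the point $z+th$, the left side is at most $\vartheta/(1-t)$. Take $t=1/(1+\sqrt\vartheta)$. □

The proof of the next lemma chooses a point by minimizing the barrier plus a function of a sum of squares. This is a variant of the problem solved in [3, 10] to restart after adding several cuts.

**Lemma 2** *Let $z_a\in\Omega$ be finitely many points, and let $\ell_b$ be finitely many affine functions that are nonnegative on $\Omega$. The matrix $(\ell_b(z_a))$ is $(1+\sqrt\vartheta)(2+\sqrt\vartheta)$-flat.*

**Proof:** Column scalings can be absorbed into the $\ell_b$, so consider $M_{ab}=c_a\ell_b(z_a)$ with $c_a\ge0$. By continuity, we may assume that each $\ell_b$ is positive on $\Omega$. The function

$$f(z)+\frac{\vartheta_1}2\ln\sum_b\ell_b(z)^2$$

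then has a minimizer $z\in\operatorname{int}\Omega$. Multiply all the $\ell_b$ by a common factor so that the vector $u=(\ell_b(z))$ has $|u|^2=\vartheta_1$. The optimality condition becomes $f'(z)=-\sum_bu_b\nabla\ell_b$. We have

$$M_{ab}=c_au_b+\langle c_a(z_a-z),\nabla\ell_b\rangle,\tag{6}$$

and therefore

$$(Mu)_a=c_a\big(\vartheta_1-\langle f'(z),z_a-z\rangle\big).$$

Lemma 1 and (17) now give

$$c_a\|z_a-z\|_z\le(Mu)_a,\qquad(1+2\sqrt\vartheta)\,c_a\le(Mu)_a.$$

Since $\ell_b$ is nonnegative on the Dikin ellipsoid at $z$, we also have $\|\nabla\ell_b\|_z^*\le u_b$.

The nuclear norm of a product is at most the product of the Frobenius norms. Applying this to the two terms of (6),

$$\|M\|_*\le\Big(\frac1{1+2\sqrt\vartheta}+1\Big)|Mu|\,|u|\le\Big(\frac{\vartheta_1}{1+2\sqrt\vartheta}+\vartheta_1\Big)\|M\|.$$

The last coefficient is at most $1+\sqrt\vartheta+\vartheta_1=(1+\sqrt\vartheta)(2+\sqrt\vartheta)$. □

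We need a form of the factorization theorem of [11] that does not assume strict feasibility.

**Lemma 3** *Let $Q$ have an $(N,\vartheta)$-description. Take finitely many points $P_a\in Q$ and finitely many affine functions $\ell_b$ that are positive on $Q$. The matrix $(\ell_b(P_a))$ is a sum of $N+1$ matrices that are $\Theta$-flat, where*

$$\Theta=(1+\sqrt{\vartheta+1})(2+\sqrt{\vartheta+1}).\tag{7}$$

**Proof:** Write $P_a=\pi(\zeta_a)$ with $\zeta_a$ feasible in (1), and let $\Omega_0'$ be a ball containing all the $\zeta_a$. For $i\ge1$, let $\Omega_i'$ be the intersection of $\Omega_i$ with a ball so large that $\Omega_i'$ has interior points and contains all the $A_i(\zeta_a)$. Each of these $N+1$ compact sets has a barrier with parameter at most $\vartheta+1$.

Fix $b$. The function $\sum_{i\ge1}\operatorname{dist}(A_i(\zeta),\Omega_i')$ is positive on the compact set $\{\zeta\in\Omega_0':\ell_b(\pi(\zeta))\le0\}$. Hence, for some $t>0$,

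$$\ell_b(\pi(\zeta))+t\sum_{i\ge1}\operatorname{dist}(A_i(\zeta),\Omega_i')\ge0\quad\text{on }\Omega_0'.$$

If $h_i$ is the support function of $\Omega_i'$, then $\operatorname{dist}(z,\Omega_i')=\max_{|u|\le1}(\langle u,z\rangle-h_i(u))$. By the minimax theorem there are vectors $u_i$ such that, with $\ell_{ib}(z):=t(h_i(u_i)-\langle u_i,z\rangle)$, the affine function

$$\ell_{0b}(\zeta):=\ell_b(\pi(\zeta))-\sum_{i\ge1}\ell_{ib}(A_i(\zeta))$$

is nonnegative on $\Omega_0'$. Each $\ell_{ib}$ is nonnegative on $\Omega_i'$. Evaluate at the points $\zeta_a$ and apply Lemma 2. □

**Definition 2** *The pair $(n,\lambda)$ has an* $(N,\Theta)$-splitting *if, for every $\lambda'>\lambda$ and every finite set $\mathcal V$ of unit vectors, the matrix $(\sigma_{\lambda'}(x,v))_{x\in\{\pm1\}^n,\,v\in\mathcal V}$ is a sum of $N+1$ matrices that are $\Theta$-flat.*

Either hypothesis of Theorem 1 gives such a splitting, with $\Theta$ as in (7). In case (a), apply Lemma 3 to the points $m(x)m(x)^T/D$ and the functions $S\mapsto v^TSv+\lambda'$. In case (b), apply it to the points $\sigma_\lambda(\cdot,v)$ and the functions $\phi\mapsto\phi(x)+\lambda'-\lambda$, and transpose.

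## 4 Probabilistic preliminaries

We will regard a slack matrix as a probability distribution. All random variables take values in standard Borel spaces.

**Definition 3** *Random variables $X$ and $Y$ form a* $\Theta$-pair *if there are finite-valued functions $a(X)$ and $b(Y)$ such that the joint law has the form*

$$p(a,b)\,\kappa_a(dX)\,\kappa'_b(dY).\tag{8}$$

*Here $p$ is the probability matrix of $(a,b)$ and is $\Theta$-flat, $\kappa_a$ is the law of $X$ given $a$, and $\kappa'_b$ is the law of $Y$ given $b$. We call $(W,X,Y)$ a* $\Theta$-triple *if $X$ and $Y$ form a $\Theta$-pair conditionally on almost every value of $W$.*

It helps to think of $X$ and $Y$ as the data of two parties and of $W$ as public data.

**Lemma 4** *A $\Theta$-triple remains a $\Theta$-triple after either of the following steps, or after the same steps with $Y$ in place of $X$.*

1. *Append to $X$ a new variable drawn from a distribution that depends only on $(W,X)$.*
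2. *Append to $W$ a function $U$ of $(W,X)$.*

**Proof:** Condition on $W$. The first step changes only the $\kappa_a$. For the second, let $\phi_a$ be the density of the law of $U$ under $\kappa_a$ with respect to the sum of these finitely many laws. Given $U=u$, the joint law still has the form (8), with $p(a,b)$ replaced by a multiple of $\phi_a(u)p(a,b)$. This is a row scaling. □

For a complex kernel $T$ that is square integrable under the product of the laws of $X$ and $Y$, let $\|T\|_{op}$ be the norm of the associated operator between the two $L^2$ spaces. It is at most the $L^2$ norm of $T$. It is unchanged if $T$ is multiplied by a function of $X$ or of $Y$ of modulus one.

**Lemma 5** *If $X$ and $Y$ form a $\Theta$-pair, then $|\mathbb E\,T(X,Y)|\le\Theta\|T\|_{op}$.*

**Proof:** Let $p(a)$ and $p(b)$ be the marginals of $p$, and discard values of probability zero. Let $\bar T(a,b)$ be the mean of $T$ under $\kappa_a\otimes\kappa_b'$. Define

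$$M_{ab}=\frac{p(a,b)}{\sqrt{p(a)p(b)}},\qquad M'_{ab}=\sqrt{p(a)p(b)}\;\bar T(a,b).$$

The Cauchy-Schwarz inequality gives $\|M\|\le1$, so $\|M\|_*\le\Theta$. The matrix $M'$ represents the compression of $T$ to functions of $a$ and of $b$, so $\|M'\|\le\|T\|_{op}$. Finally, $\mathbb ET=\sum_{a,b}M_{ab}M'_{ab}$. □

We will compare powers of a sum with elementary symmetric polynomials.

**Lemma 6** *Let $z\in\mathbb R^n$ and $t=\sum_iz_i$. Then $|e_j(z)|\le\max\{|t|,|z|\}^j$. If $j\ge2$ is even, then $t^j\le2\,j!\,e_j(z)+C_j|z|^j$, where $C_j$ depends only on $j$.*

**Proof:** Newton's identities express $j!\,e_j(z)$ as a signed sum over the permutations of $j$ letters, in which a cycle of length $l$ contributes the factor $\sum_iz_i^l$. For $l\ge2$ this factor has absolute value at most $|z|^l$, which gives the first claim.

The identity permutation contributes $t^j$. If $t^2\ge2\,j!\,|z|^2$, the other permutations contribute at most $j!\,|z|^2t^{j-2}\le t^j/2$ in absolute value. Otherwise, both $t^j$ and $|e_j(z)|$ are bounded by multiples of $|z|^j$. □

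## 5 Restoring the marginals

Selecting one term of a splitting distorts the distributions of the row and the column. In this section we show that a small distortion can be undone. The inner product then changes only by terms known to one party and by a small error.

The first lemma uses an energy decrement argument of the kind found in [9].

**Lemma 7** *Let $\theta_0$ be a random vector in the unit ball, let $0<\tau<1$, and let $L$ be a positive integer. There is a function $\bar\theta$ of $\theta_0$, taking at most $(1+\tau^{-2L-2})^{1/\tau^2}$ values, such that $\theta=\theta_0-\bar\theta$ satisfies $|\theta|\le1$ and*

$$\big\|\mathbb E\,\theta^{\otimes L}(\theta^{\otimes L})^T\big\|\le\sqrt3\,\tau^L.\tag{9}$$

**Proof:** Start with $\theta=\theta_0$. While there is a unit vector $u$ with $\mathbb P(\langle\theta,u\rangle>\tau)>\tau^{2L}$, subtract $\tau u$ from $\theta$ on that event. Each subtraction reduces $|\theta|^2$ by at least $\tau^2$. Hence there are at most $\tau^{-2L-2}$ stages, and each outcome is changed in at most $\tau^{-2}$ of them. The set of stages in which an outcome is changed determines $\bar\theta$, which gives the count.

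At termination, $\mathbb P(|\langle\theta,u\rangle|>\tau)\le2\tau^{2L}$ whenever $|u|\le1$. Thus $\mathbb E\langle\theta,\theta'\rangle^{2L}\le3\tau^{2L}$ for an independent copy $\theta'$. This expectation is the squared Frobenius norm of the matrix in (9). □

The vectors $u$ can be taken from a fixed countable dense set, so the construction can be applied measurably to conditional distributions.

**Lemma 8** *Let $(W,X,Y)$ be a $\Theta$-triple with $\Theta\le n^k$ and $n\ge2$. Let $h$ be a function of $(W,Y)$ whose law given $W$ is $\gamma$, or whose law given $W$ is $\mu$. Let $p$ be a function of $(W,X)$ with $\mathbb E|p|^2\le s^2$, where $1\le s\le n$.*

1. *We have $\mathbb E|\langle p,h\rangle|\le Cn^{1/16}s$.*
2. *There is a function $\bar p$ of $(W,X)$, discrete given $W$, such that $H(\bar p\mid W)\le Cn^{1/5}\ln n$ and $\mathbb E|\langle p-\bar p,h\rangle|\le Cs$.*

*The same statements hold with $X$ and $Y$ interchanged.*

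**Proof:** For the first part, let $Z=\langle p/|p|,h\rangle$, with $Z=0$ if $p=0$. Condition on $W$. Under the product of the marginals, $Z^{16k}$ has $L^2$ norm at most $C$, by Khintchine's inequality or by the moments of a Gaussian. Lemma 5 gives $\mathbb EZ^{16k}\le Cn^k$, so $(\mathbb EZ^2)^{1/2}\le Cn^{1/16}$. Now use the Cauchy-Schwarz inequality.

For the second part, let $t=\lfloor|p|\rfloor+1$. Apply Lemma 7 to $\theta_0=p/t$, conditionally on $W$, with $\tau=n^{-1/10}$ and $L=20k$. Set $\bar p=t\bar\theta$. A positive integer variable satisfies $H(t)\le1+\ln\mathbb Et$, so the entropy bound follows from the count in Lemma 7.

Now let $Z=\langle\theta,h\rangle$, so that $\langle p-\bar p,h\rangle=tZ$. Since $\mathbb Et^2\le4s^2$, it suffices to prove $\mathbb EZ^L\le C$. Consider the kernel

$$T=\sum_{|\alpha|=L}\frac{L!}{\alpha!}\,\theta^\alpha\,\mathrm{He}_\alpha(h),$$

where $\mathrm{He}_\alpha$ is a product of monic Hermite polynomials. The sum is over all multi-indices of degree $L$ in the Gaussian case, and over those with entries in $\{0,1\}$ when $h$ has law $\mu$.

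In both cases the functions $\mathrm{He}_\alpha/\sqrt{\alpha!}$ that occur are orthonormal. The numbers $\sqrt{L!/\alpha!}\,\theta^\alpha$ are coordinates of $\theta^{\otimes L}$ in an orthonormal basis of the symmetric tensors. So (9) gives, conditionally on $W$,

$$\|T\|_{op}\le(L!\sqrt3\,\tau^L)^{1/2}=Cn^{-k},$$

and Lemma 5 gives $|\mathbb ET|\le C$.

In the Gaussian case $T=|\theta|^L\mathrm{He}_L(Z/|\theta|)$, which is a monic polynomial in $Z$ of even degree $L$ with bounded coefficients. In the other case $T=L!\,e_L(\theta\circ h)$ and $|\theta\circ h|\le1$, so Lemma 6 applies. In both cases $Z^L\le2T+C$, as required. □

Let $x\in\{\pm1\}^n$ be a function of $(W,X)$, and let $y\in\mathbb R^n$ be a function of $(W,Y)$. We say that $(x,y)$ has *deficiency at most $d$* if

$$\mathbb E\,\mathrm{KL}(P_{x|W}\|\mu)\le d\quad\text{and}\quad\mathbb E\,\mathrm{KL}(P_{y|W}\|\gamma)\le d.$$

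**Proposition 1** *Let $n$ be sufficiently large in terms of $k$, and let $(W,X,Y)$ be a $\Theta$-triple with $\Theta\le n^k$. Assume $(x,y)$ has deficiency at most $d$, where $n^{1/4}\le d\le n$. The steps of Lemma 4 can be used to obtain a $\Theta$-triple $(W',X',Y')$ for which*

$$\langle x,y\rangle=\langle g,h\rangle+A+B+R,\qquad\mathbb E|R|\le C\big((nd)^{1/4}+n^{7/16}\big).$$

*Here $g$ and $A$ are functions of $(W',X')$, and $h$ and $B$ are functions of $(W',Y')$. Given $W'$, the law of $g$ is $\mu$ and the law of $h$ is $\gamma$.*

**Proof:** We describe one round. Using the couplings (18) conditionally on $W$, append to $X$ a vector $g$ with conditional law $\mu$, and append to $Y$ a vector $h$ with conditional law $\gamma$. The differences $p=x-g$ and $q=y-h$ satisfy

$$\mathbb E|p|^2\le\sqrt{8nd},\qquad\mathbb E|q|^2\le2d.$$

Both bounds are at most $s^2$, where $s=2(nd)^{1/4}$. We have

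$$\langle x,y\rangle=\langle g,h\rangle+\langle p,h\rangle+\langle g,q\rangle+\langle p,q\rangle.\tag{10}$$

*Case $d=n^{1/4}$.* Here $s=2n^{5/16}$. By the first part of Lemma 8, the second and third terms of (10) have expected absolute value at most $Cn^{3/8}$. For the last term the bound is $s\sqrt{2d}=Cn^{7/16}$. Put these three terms into $R$ and stop.

*Case $d>n^{1/4}$.* Obtain $\bar p$ and $\bar q$ from the second part of Lemma 8. Append to $Y$ an independent vector $\omega$ with law $\gamma$, and let $w=q+2\omega$. Replace $W$ by $W^+=(W,\bar p,\bar q,w)$. We can rewrite (10) as

$$\langle x,y\rangle=\langle g,h\rangle+\big[\langle g,\bar q\rangle+\langle p,w\rangle\big]+\langle\bar p,h\rangle+\big[\langle p-\bar p,h\rangle+\langle g,q-\bar q\rangle-2\langle p,\omega\rangle\big].$$

The first bracket is a function of $(W^+,X)$, and we add it to $A$. The next term is a function of $(W^+,Y)$, and we add it to $B$. The last bracket is added to $R$. Its expected absolute value is at most $Cs$, by Lemma 8 and the independence of $\omega$.

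Conditioning on $W^+$ distorts $g$ and $h$, but by less than before. Comparing the law of $w$ given $(W,q)$ with the law of $2\omega$ shows that $I(q;w\mid W)\le\mathbb E|q|^2/8\le d/4$. By the chain rule and the data processing inequality,

$$\begin{aligned}\mathbb E\,\mathrm{KL}(P_{g|W^+}\|\mu)&=I(g;\bar p,\bar q,w\mid W)\\&\le I(q;w\mid W)+H(\bar p\mid W)+H(\bar q\mid W)\\&\le d/4+Cn^{1/5}\ln n.\end{aligned}$$

This is at most $d/2$ for large $n$. The same bound holds for $h$. We begin a new round with $(g,h)$ in place of $(x,y)$ and with $\max\{d/2,n^{1/4}\}$ in place of $d$.

The process reaches the first case after finitely many rounds. The errors from the second case sum to at most $C\sum_{j\ge0}(nd\,2^{-j})^{1/4}\le C(nd)^{1/4}$. □

## 6 The lower bound

We now estimate the characteristic function of $\langle x,y\rangle/\sqrt n$ in two ways. Fix $\xi\ge1$ and let $\rho=\xi/\sqrt n$. In this section $o(1)$ denotes a quantity bounded by a function of $(n,k,\xi)$ that tends to zero as $n\to\infty$. In particular, we may assume $\rho\le1$.

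**Lemma 9** *Let $g,h,A,B$ be as in the conclusion of Proposition 1. Then*

$$e^{\xi^2/2}\,\big|\mathbb E\,e^{i\rho(\langle g,h\rangle+A+B)}\big|\le\frac{\Theta}{n^k}\,\xi^{2k}+C\xi^{2k-1}+o(1).$$

**Proof:** Let $z=g\circ h$ and

$$T=\prod_{j=1}^n(1+i\rho z_j)=\sum_{j=0}^n(i\rho)^je_j(z).$$

Since $1+iu=\sqrt{1+u^2}\,e^{i\arctan u}$ and $|u-\arctan u|\le|u|^3/3$, we have

$$\big|T-e^{\xi^2/2}e^{i\rho\langle g,h\rangle}\big|\le\Big|\prod_j(1+\rho^2h_j^2)^{1/2}-e^{\xi^2/2}\Big|+\frac{e^{\xi^2/2}\rho^3}3\sum_j|h_j|^3.$$

The right side depends only on $h$, which has law $\gamma$. The product converges in probability to $e^{\xi^2/2}$, and its second moment is at most $e^{\xi^2}$. So the right side has expectation $o(1)$, and it suffices to bound $|\mathbb E\,e^{i\rho(A+B)}T|$.

Given $W'$, the monomials $g_J$ are orthonormal, and so are the $h_J$. Hence the kernel

$$\sum_{j\ge2k}(i\rho)^je_j(z)=\sum_{|J|\ge2k}(i\rho)^{|J|}g_Jh_J$$

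has operator norm at most $\rho^{2k}$. The factor $e^{i\rho(A+B)}$ does not change this norm. By Lemma 5, these terms contribute at most $\Theta\xi^{2k}/n^k$.

Similarly, $e_{2k}(z)$ has operator norm one, so $\mathbb E\,e_{2k}(z)\le\Theta\le n^k$. Since $|z|=|h|$, the second part of Lemma 6 gives $\mathbb E\langle g,h\rangle^{2k}\le Cn^k$. The first part then gives $\mathbb E|e_j(z)|\le Cn^{j/2}$ for $j<2k$. So the remaining terms contribute at most $C\xi^{2k-1}$. □

This leads to the lower bound with an additive error.

**Theorem 3** *For each $\beta>0$ there is a constant $C_{k,\beta}'$ such that, if $(n,\lambda)$ has an $(N,\Theta)$-splitting, then*

$$r\le\Theta+\beta D+C'_{k,\beta}(\ln2N)^k.$$

**Proof:** We will choose $\xi\ge1$, $0<\delta<1$ and $n_0$, depending only on $k$ and $\beta$. Since $r\le D\le n^k$, the claim holds for a suitable constant unless

$$\Theta\le D,\qquad n\ge n_0,\qquad\ln(N+1)+1\le\delta n.$$

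So assume these inequalities. Let $\lambda'=\lambda+1/(nD)$ and $\eta=1/(1+D\lambda')$, so that $r/D\le\eta+1/n$.

*The distribution.* For $y\in\mathbb R^n$ with $m(y)\ne0$, let $v(y)=m(y)/|m(y)|$. Choose a measurable function $b(y)$, taking finitely many values on the unit sphere, with $|b(y)-v(y)|\le1/(nD)$. Then $\langle m(x),b(y)\rangle^2$ and $\langle m(x),v(y)\rangle^2$ differ by at most $2/n$. Let $(x,y)$ have the density

$$P(x,y)=1-\eta+\eta\langle m(x),b(y)\rangle^2=\eta D\,\sigma_{\lambda'}(x,b(y))$$

with respect to $\mu\otimes\gamma$.

The entries of $m(x)$ are orthonormal under $\mu$, so $P$ is a probability density and $y$ has law $\gamma$. By sign symmetry, $\int\langle m(x),v(y)\rangle^2d\gamma(y)=1$ for every $x$. So the density of $x$ is at most $1+2/n$, and $\mathrm{KL}(P_x\|\mu)\le1$.

*Direct calculation.* Under $\mu\otimes\gamma$, the vector $z=x\circ y$ has law $\gamma$, and $\langle m(x),v(y)\rangle^2=e_k(z)^2/|m(y)|^2$. Replacing the denominator by $D$ causes an error in $L^1(\mu\otimes\gamma)$ equal to

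$$\int\Big|1-\frac{|m(y)|^2}D\Big|\,d\gamma(y).$$

This is $o(1)$, because $|m(y)|^2/D$ has mean one and variance at most $3^kk^2/n$.

For a standard Gaussian scalar $u$, the expectations of $e^{i\rho u}$, $ue^{i\rho u}$ and $u^2e^{i\rho u}$ are $e^{-\rho^2/2}$ times $1$, $i\rho$ and $1-\rho^2$, respectively. Expanding $e_k(z)^2$ over pairs of sets gives

$$\frac{e^{\xi^2/2}}D\int e_k(z)^2e^{i\rho\sum_jz_j}\,d\gamma(z)=\sum_{j=0}^k\binom kj\binom{n-k}j(-\rho^2)^j(1-\rho^2)^{k-j}.$$

Therefore, under $P$,

$$e^{\xi^2/2}\,\mathbb E\,e^{i\rho\langle x,y\rangle}=1-\eta+\eta\sum_{j=0}^k\binom kj\frac{(-\xi^2)^j}{j!}+o(1),$$

and so

$$e^{\xi^2/2}\,\big|\mathbb E\,e^{i\rho\langle x,y\rangle}\big|\ge\frac\eta{k!}\,\xi^{2k}-C\xi^{2k-2}-o(1).\tag{11}$$

*Use of the splitting.* Write $P(x,y)=\sum_{j=0}^NM_j(x,b(y))$, with each $M_j$ a $\Theta$-flat matrix. Given $(x,y)$, set $W=j$ with probability $M_j(x,b(y))/P(x,y)$.

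Given $W=j$, the density of $(x,y)$ is proportional to $M_j(x,b(y))$. Hence $(W,x,y)$ is a $\Theta$-triple. The deficiency is at most $H(W)+1\le\delta n$. For large $n_0$, Proposition 1 applies with $d=\delta n$, and

$$\big|\mathbb E\,e^{i\rho\langle x,y\rangle}-\mathbb E\,e^{i\rho(\langle g,h\rangle+A+B)}\big|\le\rho\,\mathbb E|R|\le C\xi\delta^{1/4}+o(1).\tag{12}$$

Combining (11), (12) and Lemma 9, and dividing by $\xi^{2k}/k!$, we obtain

$$\frac rD\le\frac{k!\,\Theta}{n^k}+\frac C\xi+Ce^{\xi^2/2}\delta^{1/4}+o(1).$$

The first term on the right is at most $\Theta/D$. Choose $\xi$, then $\delta$, and then $n_0$, so that each of the other three terms is at most $\beta/3$. □

When $r$ is much smaller than $D$, the term $\beta D$ is too large. It is removed by identifying variables.

**Proof of Theorem 1:** As noted after Definition 2, the pair $(n,\lambda)$ has an $(N,\Theta)$-splitting with $\Theta$ given by (7). We may assume $\varepsilon<1/8$. We may also assume that $r$ is large in terms of $k$ and $\varepsilon$, since otherwise (4) holds by the choice of the constant. We claim that

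$$(1-4\varepsilon)\,r\le\Theta+C''_{k,\varepsilon}(\ln2N)^k.\tag{13}$$

Let $n'$ be the least integer with $D':=\binom{n'}k\ge r/\varepsilon$. Since $r$ is large, we have $D'\le2r/\varepsilon$ and $(n')^k/k!\le(1+\varepsilon)D'$.

If $n'\ge\varepsilon n/k$, then $D\le4(k/\varepsilon)^kr/\varepsilon$. Theorem 3 gives (13) once $\beta$ is chosen so that $\beta D\le\varepsilon r$.

Otherwise, choose $n'$ disjoint blocks of $t=\lfloor n/n'\rfloor$ coordinates each. Note that $(tn')^k\ge(1-\varepsilon)n^k$. For $x'\in\{\pm1\}^{n'}$, let $x$ equal $x'_j$ on block $j$, and let it equal 1 outside the blocks.

Define a $D\times D'$ matrix $V$ as follows. Its column for a set $J'$ of $k$ blocks is $t^{-k/2}$ times the indicator of the sets $J$ that have one element in each block of $J'$. These columns are orthonormal, and $V^Tm(x)=t^{k/2}m(x')$. Hence, for any $\lambda'$ and any unit vector $v'$,

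$$\chi\,\sigma_{\lambda'}(x,Vv')=\sigma_{\chi\lambda'}(x',v'),\qquad\text{where }\chi:=\frac D{t^kD'}\le\frac{1+\varepsilon}{1-\varepsilon}.$$

Passing to submatrices shows that $(n',\chi\lambda)$ has an $(N,\Theta)$-splitting. The corresponding value $r'$ satisfies

$$\frac1{r'}=\chi\lambda+\frac1{D'}\le\frac{\chi+\varepsilon}r,$$

so $r'\ge(1-3\varepsilon)r$. Applying Theorem 3 to this pair with $\beta=\varepsilon^2/2$ gives (13).

Finally, $\Theta=\vartheta+3+3\sqrt{\vartheta+1}\le(1+\varepsilon)\vartheta+O(1/\varepsilon)$. Substituting this into (13) and renaming $\varepsilon$ gives (4). □

## 7 The threshold applied to SDP cuts and sums of squares

### 7.1 Selectively orthonormalized cuts

Consider a single semidefinite cut of order $n\ge2$, with slack $S=A^*(\bar y-y)$. Let $e=I/\sqrt n$, which has unit length in the trace inner product. Up to scaling, each SGSO update in [18] replaces $A$ by $(1-\nu)A+\nu Aee^T$ for some $0\le\nu<1$. The modified cut requires $S$ to lie in

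$$K_\nu:=\{S:(1-\nu)S+\nu(\operatorname{tr}S/n)I\succeq0\}.\tag{14}$$

This is (2) with $\lambda=\nu/((1-\nu)n)$, so $r=(1-\nu)n$.

**Corollary 1** *There are at most $n^4$ semidefinite constraints of order $\lceil(1-\nu)n\rceil$ that are implied by $S\succeq0$ and that together imply $S\in K_\nu$. Conversely, let $Q\subseteq K_\nu$ contain all positive semidefinite matrices and have an $(N,\vartheta)$-description with $\vartheta\le(1-\varepsilon)(1-\nu)n$. Then*

$$N\ge\tfrac12\exp\big(c_\varepsilon(1-\nu)n\big),\tag{15}$$

*where $c_\varepsilon>0$ depends only on $\varepsilon>0$.*

**Proof:** The first statement is Theorem 2. For the second, add the equation $\operatorname{tr}S=1$ and apply Theorem 1(a) with $k=1$ and with $\varepsilon/2$ in place of $\varepsilon$. □

Thus, to leading order, an update with parameter $\nu$ removes exactly the fraction $\nu$ of the order of the cut.

This has a consequence for the choice of parameters. When $\|A\|=1$, Step 5(b) of the SGSO procedure is an update with $\nu\ge\sqrt\omega$, where $\omega$ is the parameter of that step. The value $\omega=1-1/n$ is suggested in [18, §7.1] to control the condition number. With this value, $(1-\nu)n\le1$. So whenever that update is made, the modified cut is implied by at most $n^4$ valid *linear* cuts.

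The lower bound (15) concerns replacements that are valid for every $A$, and it applies to an individual cut when $A^*$ is onto. A cut with special structure can be easier to replace.

### 7.2 The cut polytope and other convex constraints

Theorem 1(a) only asks $Q$ to contain the matrices $xx^T/n$ with $x\in\{\pm1\}^n$. Taking $k=1$ and $\lambda=0$ gives the following result.

**Corollary 2** *Let $Q$ contain the cut polytope $\operatorname{conv}\{xx^T:x\in\{\pm1\}^n\}$ and be contained in the semidefinite cone. For $\varepsilon>0$, every $(N,\vartheta)$-description of $Q$ with $\vartheta\le(1-\varepsilon)n$ has $N\ge\frac12e^{c_\varepsilon n}$.*

This covers the cut polytope itself and the feasible region of its semidefinite relaxation. The description may mix second order cones, exponential cones and power cones. It may also use semidefinite cones of order at most $(1-\varepsilon)n$ and hyperbolicity cones of degree at most $(1-\varepsilon)n$, since a hyperbolicity cone has a barrier whose parameter is its degree [12].

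Hyperbolicity cones also show that the threshold can be reached with one constraint. Blekherman, Dey, Shu and Sun [5, Corollary 1 and Remark 1] consider the derivative relaxation of degree $q\ge2$ of the semidefinite cone. They show that its matrices of trace one have smallest eigenvalue at least $-(n-q)/(n(q-1))$. So $q=\min\{n,\lceil r\rceil+1\}$ gives the accuracy (2). By Theorem 1, as $r\to\infty$, using $e^{o(r)}$ arbitrary constraints improves on this parameter by at most a factor $1-o(1)$.

### 7.3 Moments and sums of squares

The level $k$ moment relaxation of the hypercube consists of the vectors $(z_J)_{|J|\le2k}$ with $z_\emptyset=1$ for which the matrix $(z_{J\triangle J'})_{|J|,|J'|\le k}$ is positive semidefinite. For fixed $k$, this is one constraint of order $(1+o(1))\binom nk$.

**Corollary 3** *Fix $k\ge1$ and $\varepsilon>0$. Let $Q$ be either of the following.*

1. *A subset of the level $k$ moment relaxation that contains $(x_J)_{|J|\le2k}$ for every $x\in\{\pm1\}^n$.*
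2. *A cone of polynomials of degree at most $2k$ that are nonnegative on $\{\pm1\}^n$, containing the square of every multilinear form of degree $k$.*

*Every $(N,\vartheta)$-description of $Q$ with $\vartheta\le(1-\varepsilon)\binom nk$ has $N\ge\frac12e^{cn}$, where $c>0$ depends only on $k$ and $\varepsilon$.*

**Proof:** In the first case, map $Q$ to the principal submatrix indexed by sets of size $k$, divided by $D$. In the second, restrict the polynomials to the hypercube. Theorem 1 with $\lambda=0$ gives $(\ln2N)^k\ge\varepsilon D/(2C_{k,\varepsilon/2})$, and $D\ge(n/k)^k$. □

The conclusion is stable under approximation. If the tolerance $\lambda=\nu/((1-\nu)D)$ is allowed in Theorem 1, with $\nu<1$ fixed, then the same exponential bound holds for $\vartheta\le(1-\varepsilon)(1-\nu)\binom nk$. Theorem 2 shows that this threshold is sharp. In particular, the bound applies to any proposal to replace sum-of-squares certificates by certificates built from smaller cones, such as those of [1]. The exponent has the right order in the first case, because the convex hull of the moment vectors has a description with $2^n$ linear inequalities.

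## 8 Conclusions

A semidefinite cut that has been weakened by the fraction $\nu$ can be replaced by polynomially many cuts whose order is smaller by the same fraction. Any further constant factor in the barrier parameter costs exponentially many constraints, whatever convex sets are used. The same threshold governs each fixed level of the moment and sum-of-squares hierarchies.

These results concern one description that must serve for all problem data. They do not bound the number of iterations of a cutting surface algorithm on a single instance, where the cuts can be adapted to the objective. The constant $C_{k,\varepsilon}$ in our proof also grows rapidly as $\varepsilon\to0$. We have not determined the exact exponential rate of $N$ below the threshold, or the behavior when $k$ grows with $n$.

## A Appendix: Definitions and standard results

Let $\Omega$ be a closed convex set with nonempty interior. A *self-concordant barrier with parameter $\vartheta$* is a convex $C^3$ function $f$ on $\operatorname{int}\Omega$ that tends to infinity at the boundary and satisfies

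$$|f'''(z)[h,h,h]|\le2\|h\|_z^3,\qquad\langle f'(z),h\rangle^2\le\vartheta\|h\|_z^2,$$

where $\|h\|_z^2=\langle f''(z)h,h\rangle$. Parameters add when barriers are added, and a Euclidean ball has a barrier with parameter 1.

The following facts can be found in [19, §§4.1–4.2]. If $\Omega$ is compact then $\|\cdot\|_z$ is a norm, whose dual we denote $\|\cdot\|_z^*$. The *Dikin ellipsoid* $\{z':\|z'-z\|_z\le1\}$ is contained in $\Omega$. For $z\in\operatorname{int}\Omega$,

$$\langle f'(z')-f'(z),z'-z\rangle\ge\frac{\|z'-z\|_z^2}{1+\|z'-z\|_z}\quad\text{for all }z'\in\operatorname{int}\Omega,\tag{16}$$

$$\langle f'(z),z'-z\rangle\le\vartheta\quad\text{for all }z'\in\Omega.\tag{17}$$

We also use the transportation inequalities of Marton [17] and Talagrand [22]. Let $x\in\{\pm1\}^n$ and $y\in\mathbb R^n$ be random vectors. Then $x$ can be coupled with a vector $g$ of law $\mu$, and $y$ can be coupled with a vector $h$ of law $\gamma$, so that

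$$\mathbb E\,\#\{j:x_j\ne g_j\}\le\sqrt{\tfrac n2\,\mathrm{KL}(P_x\|\mu)},\qquad\mathbb E|y-h|^2\le2\,\mathrm{KL}(P_y\|\gamma).\tag{18}$$

These couplings can be built one coordinate at a time, and they depend measurably on the distributions. Note that $|x-g|^2=4\,\#\{j:x_j\ne g_j\}$.
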